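# A short proof of the graphical stability condition for Poisson GVAR(1) processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a first-order Poisson generalized vector autoregression, the logarithm of each conditional mean is an affine function of the preceding counts. Ruiz (2020) proved that the first two moments are bounded in time whenever the directed graph of positive coefficients has no path of length two, where paths may repeat vertices. This note proves that theorem in a few lines by bounding the probability mass function of a single maximum. Under the same graphical constraint, the argument bounds moments of every order, and it does not need the components to be conditionally independent. With conditional independence, one further identity recovers the constants of the original proof and shows that the constraint is necessary for stability when all coefficients are nonnegative.

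## 1 Introduction

Count time series recorded on networks often show both excitation and inhibition. The Poisson generalized vector autoregressive (GVAR) process accommodates the two through a log link, which permits coefficients of either sign. The link also makes rates grow exponentially in past counts, so moments need not be finite. The main theoretical result of Ruiz (2020, Proposition 3.7) rules out this possibility by a condition on the positions of the positive coefficients alone. The purpose of this note is to prove that result as simply as possible.

### 1.1 Background

**Univariate models.** The difficulty of combining positive dependence with a log link and untransformed counts has been recognized since Zeger and Qaqish (1988). Fokianos and Tjøstheim (2011) avoid it by regressing on logarithms of shifted counts. In continuous time, Bielecki et al. (2025) obtain stability and moment bounds for univariate log-linear Hawkes processes with finite memory and sufficiently strong inhibition at short lags.

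**Multivariate models.** Hall et al. (2016) study the vector process with untransformed counts, and secure bounded rates by requiring all coefficients to be nonpositive. Fokianos et al. (2020) consider linear and log-transformed feedback, with Poisson components that are dependent given the past. Ruiz (2020) allows untransformed counts together with coefficients of both signs, and Ruiz et al. (2023) use stability constraints to design simulations for that model. The latter paper also cites a 2022 work in connection with the existence of moments, which was not available for this note. The proof in Ruiz (2020) is therefore the point of comparison.

That proof separates components according to whether they receive a positive edge. For those that do, it conditions two steps into the past, factors the expectation by conditional independence, and compares each factor with a fixed Poisson variable by stochastic ordering. It then evaluates moment generating functions. The calculation is carried out once for means and again for second moments.

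### 1.2 Contributions and organization

The proof given here keeps one observation from Ruiz (2020): a component at the origin of a positive edge has a bounded rate. The two-step conditioning, the factorization and the stochastic ordering are all replaced by the inequality $e^{-\lambda}\le 1$ and a union bound. The contributions are:

(i) a short proof of the stability theorem, which covers all moments at once and does not use conditional independence (Proposition 3.1);

(ii) under conditional independence, a condensed derivation of the original constants (Proposition 3.2);

(iii) under conditional independence, a partial converse, which shows that no weaker condition on the signed graph alone guarantees finite means (Proposition 3.3).

Section 2 fixes definitions. Section 3.1 contains the whole proof of the theorem. Sections 3.2 and 3.3 give the two supplementary results, and Section 4 closes with a discussion.

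## 2 Poisson GVAR processes

### 2.1 Process definition

Let $\nu\in\mathbb R^M$, and let $A=(a_{mj})$ be a real $M\times M$ matrix with rows $a_m'$. For a process $\{X_t\}_{t\in\mathbb Z}$ with values in $\mathbb Z_+^M$, write $\mathcal H_t=\sigma(X_s:s<t)$ and
$$
\lambda_{t,m}=\exp\{\nu_m+a_m'X_{t-1}\}.
$$

**Definition 2.1** *(Poisson GVAR(1) process).* The process $\{X_t\}$ is a Poisson GVAR(1) process with parameters $\nu,A$ if, for every $t$:

- **(P)** given $\mathcal H_t$, each $X_{t,m}$ is Poisson with mean $\lambda_{t,m}$;
- **(I)** given $\mathcal H_t$, the components $X_{t,1},\dots,X_{t,M}$ are independent.

Stationarity is not assumed. The results below also apply, with the same proofs, to a process started at time $0$ from an arbitrary distribution. In that case Propositions 3.1 and 3.2 hold for $t\ge2$, and Proposition 3.3 holds for $t\ge3$.

**Graphical representation.** The signed graph of $A$ has an edge $j\to m$, carrying the sign of $a_{mj}$, whenever $a_{mj}\ne0$. Let $G^+$ be the subgraph of positive edges. As in Ruiz (2020), a path may repeat vertices, so a self-loop or a two-cycle yields a path of length two. Thus $G^+$ has no path of length two exactly when
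$$
a_{mj}>0\ \text{ for some } m\quad\Longrightarrow\quad a_{ji}\le0\ \text{ for every } i. \tag{2.1}
$$

### 2.2 Process stability

**Definition 2.2** *(Stability).* A process is first-order stable if $\sup_t\mathbb EX_{t,m}<\infty$ for every $m$, and second-order stable if $\sup_t\mathbb EX_{t,m}^2<\infty$ for every $m$.

Write $(x)_k=x(x-1)\cdots(x-k+1)$ for integers $k\ge1$. A Poisson variable with mean $\lambda$ has $k$th factorial moment $\lambda^k$, so (P) gives
$$
\mathbb E(X_{t,m})_k=\mathbb E\lambda_{t,m}^k .
$$
Each power $x^k$ is a linear combination of $(x)_1,\dots,(x)_k$; in particular, $x^2=(x)_1+(x)_2$. It is therefore enough to bound the moments of the rates.

## 3 Stability conditions

### 3.1 Stability under the graphical constraint

Let $a^+=\max\{a,0\}$, and put
$$
\nu^*=\max_m\nu_m,\qquad \rho=\max_m\sum_j a_{mj}^+ .
$$
The following statement contains Proposition 3.7 of Ruiz (2020).

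**Proposition 3.1.** *Suppose that $\{X_t\}$ satisfies (P) and that $G^+$ has no path of length two. Then, for all $t$ and $m$ and every integer $k\ge1$,*
$$
\mathbb E(X_{t,m})_k\le M\exp\{k\nu^*+e^{\nu^*+k\rho}\}.
$$
*In particular, the process is first-order and second-order stable, and its moments of each order are bounded in time.*

*Proof.* Let $J$ index the rows of $A$ that have no positive entry. By (2.1), every positive entry of $A$ lies in a column indexed by $J$. The set $J$ is therefore nonempty, whether or not $A$ has a positive entry. Put $Z_t=\max_{j\in J}X_{t,j}$, so that
$$
\lambda_{t,m}\le \exp\{\nu^*+\rho Z_{t-1}\}\qquad\text{for every } m.
$$
For $j\in J$ one has $\lambda_{t,j}\le e^{\nu^*}$. A union bound and $e^{-\lambda}\le1$ then give, for all $t$ and all $n\ge0$,
$$
\mathbb P(Z_t=n)\le\sum_{j\in J}\mathbb E\left(e^{-\lambda_{t,j}}\frac{\lambda_{t,j}^n}{n!}\right)\le M\,\frac{e^{n\nu^*}}{n!}.
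$$
Combining the two displays,
$$
\mathbb E(X_{t,m})_k=\mathbb E\lambda_{t,m}^k\le\sum_{n=0}^\infty e^{k(\nu^*+\rho n)}\,M\,\frac{e^{n\nu^*}}{n!}=M\exp\{k\nu^*+e^{\nu^*+k\rho}\}.\qquad\square
$$

**Higher-order processes.** The union bound works across time points as well as across components. Suppose that (P) holds with $\log\lambda_t=\nu+\sum_{d=1}^DA_dX_{t-d}$, where $A_d=(a_{dmj})$. Let $G^+$ have an edge $j\to m$ whenever $a_{dmj}>0$ for some $d$, and assume that it has no path of length two. Take $J$ to index the rows that are nonpositive in every $A_d$, and replace $Z_{t-1}$ by the maximum of $X_{t-d,j}$ over $j\in J$ and $1\le d\le D$. The proof then gives the same bound, with $DM$ in place of $M$ and with $\rho=\max_m\sum_{d,j}a_{dmj}^+$.

### 3.2 Moment bounds

The proof in Ruiz (2020) also yields explicit bounds, which are smaller than those of Proposition 3.1. The theorem does not require them, but they are useful when choosing parameters for simulation. The argument below is a condensed form of Ruiz's calculation, and needs no stochastic comparison.

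Assume (P) and (I). For any matrix $A$, conditioning $\lambda_{t,m}^k=e^{k\nu_m}\prod_je^{ka_{mj}X_{t-1,j}}$ on $\mathcal H_{t-1}$ and applying the Poisson moment generating function gives
$$
\mathbb E(X_{t,m})_k=e^{k\nu_m}\,\mathbb E\exp\Big\{\sum_{j=1}^M(e^{ka_{mj}}-1)\lambda_{t-1,j}\Big\}, \tag{3.1}
$$
where both sides may be infinite.

**Proposition 3.2.** *Let $\{X_t\}$ be a Poisson GVAR(1) process for which $G^+$ has no path of length two. Then, for all $t$ and $m$ and every integer $k\ge1$,*
$$
\mathbb E(X_{t,m})_k\le\exp\Big\{k\nu_m+\sum_{j=1}^M(e^{ka_{mj}^+}-1)e^{\nu_j}\Big\}.
$$
*Equality holds if all entries of $A$ are nonnegative.*

*Proof.* In (3.1), a summand with $a_{mj}\le0$ is nonpositive, and a summand with $a_{mj}>0$ has $\lambda_{t-1,j}\le e^{\nu_j}$ by (2.1). If $A$ is nonnegative, the summands of the first kind vanish, and those of the second kind have $\lambda_{t-1,j}=e^{\nu_j}$. $\square$

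The case $k=1$ is Ruiz's bound on the mean. The sum of the cases $k=1$ and $k=2$ is Ruiz's bound on the second moment.

### 3.3 Longer positive paths

Proposition 3.1 holds because $n!$ outgrows every exponential. A second positive edge introduces a double exponential, which outgrows $n!$. Papamichalis et al. (2025, Theorem 3) use this mechanism to show that predictive means can be infinite in a network model with untransformed counts. The next result applies it to a general signed matrix.

**Proposition 3.3.** *Let $\{X_t\}$ be a Poisson GVAR(1) process, and let $i\to j\to m$ be a path in $G^+$, with vertices not necessarily distinct. Suppose that $a_{ji}>a_{li}$ for every $l$ with $a_{ml}<0$. Then $\mathbb EX_{t,m}=\infty$ for every $t$.*

*Proof.* By (3.1), $\mathbb EX_{t,m}=e^{\nu_m}\mathbb Ee^{f(X_{t-2})}$, where
$$
f(x)=\sum_{l=1}^M(e^{a_{ml}}-1)\exp\{\nu_l+a_l'x\}.
$$
Let $u_i$ be the $i$th standard basis vector. At $x=nu_i$, the term $l=j$ is a positive multiple of $e^{a_{ji}n}$. By hypothesis, every negative term is $o(e^{a_{ji}n})$. Hence there is a $c>0$ such that $f(nu_i)\ge ce^{a_{ji}n}$ for all large $n$.

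The rates are positive and finite, so for some $r>0$ the event
$$
B=\Big\{\lambda_{t-2,i}\ge r,\ \ \sum_l\lambda_{t-2,l}\le 1/r\Big\}
$$
has positive probability. By (P) and (I),
$$
\mathbb P(X_{t-2}=nu_i)=\mathbb E\left(e^{-\sum_l\lambda_{t-2,l}}\,\frac{\lambda_{t-2,i}^n}{n!}\right)\ge\mathbb P(B)\,e^{-1/r}\,\frac{r^n}{n!}.
$$
Consequently, for all large $n$,
$$
\mathbb Ee^{f(X_{t-2})}\ge\mathbb P(B)\,e^{-1/r}\,\frac{r^n}{n!}\exp\{ce^{a_{ji}n}\}.
$$
The right side tends to infinity with $n$, since $a_{ji}>0$ and $\log n!\le n\log n$. $\square$

When $A$ is nonnegative, the condition on $a_{ji}$ is vacuous. A Poisson GVAR(1) process with nonnegative coefficients is therefore first-order stable if and only if (2.1) holds.

For a general signed graph with a positive path $i\to j\to m$, the condition can always be met without changing any sign, by making $a_{ji}$ the unique largest entry of its column. With that choice, the process started at time $0$ from any distribution has $\mathbb EX_{t,m}=\infty$ for all $t\ge3$.

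## 4 Discussion

**Findings.** Under the graphical constraint, every rate is bounded by an exponential of one maximum, and the probabilities of that maximum decay factorially. These two facts prove the stability theorem and bound all higher moments. Conditional independence enters only in the sharper constants and in the converse. The converse shows that any relaxation of the constraint must take coefficient magnitudes into account and must rely on negative entries.

**Future work.** Propositions 3.1 and 3.3 do not decide the case in which $G^+$ has paths of length two and every such path $i\to j\to m$ is opposed by a vertex $l$ with $a_{ml}<0$ and $a_{li}\ge a_{ji}$. Inhibition then competes with excitation inside the exponent of (3.1), which makes that identity a natural starting point for a full classification.
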